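\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}

\title{\Large Limits of the Moment Formulation for\\ Fragmented Obedient Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider routing games with affine latencies and a prescribed set of $R$ routes, in which mediators minimize their users' travel costs subject to obedience at a tolerance $\epsilon$. Wang and Anastasopoulos showed that best responses are given by a semidefinite program when $R\le4$, and that a mediator never needs to randomize over more than $R(R+1)/2$ flows. We prove that the first bound is sharp and the second is asymptotically sharp. For every $R\ge5$, every semidefinite relaxation of the flow moments that is chosen independently of the instance, whatever its size, strictly underestimates the best-response cost on some instance. There are also instances in which every best response uses at least $R^2/2-O(R\log R)$ flows. Each obstruction occurs at a fragmented obedient equilibrium with any given number of equal populations. In an explicit six-route example, the original semidefinite program overstates the attainable saving by a factor of at least $\sqrt5/2$.
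\end{abstract}

\section{Introduction}

\subsection{Motivation}

Picture a navigation platform that offers commuters four ways across a city and is about to add a fifth. Each morning it draws a traffic allocation from a lottery and privately tells each driver where to go. The lottery should keep total travel time low, and no driver should expect to save more than $\epsilon$ by ignoring the advice. With four routes and affine latencies, one semidefinite program (SDP) finds the cost of the best lottery. Will this program, or a larger one, still work with five? And as more routes are added, how many allocations must the lottery contain?

These questions come from the model of fragmented obedient equilibrium (FOE) of \citet{wang2026}. They describe a mediator's policy by its first two moments, realize any feasible moments with at most $R(R+1)/2$ flows, and obtain an exact SDP for $R\le4$. Both bounds hold for arbitrary distributions on a simplex. Neither uses the mediator's objective or the form of the obedience constraints.

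One might therefore expect best responses to be much simpler. The objective is convex in the flow, so without obedience constraints a single flow is optimal and the SDP has the correct value for every $R$. The constraints are also special, since the same latencies determine all of them and the objective. We show that this structure improves neither the number four nor the leading term $R^2/2$.

\subsection{Related work}

Moment methods for obedient routing appear in \citet{zhu2022}, who study one planner and an uncertain network state. They give a hierarchy of semidefinite relaxations and a bound on the number of atoms, which equals $R(R+1)/2$ for one state and affine latencies. For two affine links, they show that the first relaxation is exact and that fewer atoms suffice. They suggest that problem structure might reduce the formulation more generally.

Second moments of nonnegative flows are completely positive matrices. From order five on, Horn's quadratic form separates these from the doubly nonnegative matrices \citep{hall1963}. After \citet{scheiderer2018} found the first convex semialgebraic sets with no semidefinite representation, \citet{bodirsky2022} proved that the copositive cone of order at least five has none. By duality, the same holds for the completely positive cone. This is the closest predecessor of our first theorem. It shows that every semidefinite relaxation contains unrealizable moments, but not that they can lower a mediator's cost. Our proof borrows their idea of rescaling Horn's form by quantities of independent orders of magnitude, together with the sums-of-squares description of semidefinite representations \citep{gouveia2013,scheiderer2018}.

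The least number of flows realizing a given second moment is its cp-rank. \citet{bomze2015} showed that the largest cp-rank in order $R$ is $R^2/2+O(R^{3/2})$, and \citet{lavi2026} proved that it is at least $R(R-3)/2-1$. We do not improve these bounds on arbitrary matrices. A mediator chooses its own moments, and our second theorem concerns all of its optimal choices.

Our graph constructions use the quadratic program of \citet{motzkin1965} for stable sets and the standard random construction of perfect hash families \citep[see][]{fredman1984}. The pentagon solution in the illustration is that of \citet{lovasz1979}.

\subsection{Contributions and illustration}

All instances below have affine latencies, positive tolerance and a prescribed route set. Theorem~\ref{thm:five} shows that, for each $R\ge5$, no single semidefinite relaxation of the moment set gives the correct best-response value on all instances. Theorem~\ref{thm:support} gives instances in which every best response uses at least $R^2/2-O(R\log R)$ flows. Lemma~\ref{lem:foe} places both obstructions at an FOE with any number of mediators.

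We illustrate the method by encoding the stability number of a graph as the saving that a mediator can achieve. This gives an explicit six-route gap, and shows that the saving is NP-hard to approximate when $R$ is part of the input.

\section{Model}

\subsection{Network}

A directed network has an origin, a destination and a prescribed set of routes between them, numbered $0,\dots,R-1$. As in \citet{wang2026}, this set need not contain every path, and it governs both recommendations and deviations. Edge latencies are affine with nonnegative coefficients. At a route flow $f$, the route costs and the social cost have the form
\[
 C(f)=Hf+d,\qquad SC(f)=f^\top C(f).
\]
The flows of mass $s$ form the simplex $\mathcal F(s)=\{f\in\mathbb R^R_+:\one^\top f=s\}$.

\subsection{Mediators and Obedience}

Each of $K$ mediators serves a fixed population. The policy of mediator $k$ is a distribution on $\mathcal F(s_k)$, from which it draws $f^{(k)}$ independently of its rivals. With $f=\sum_kf^{(k)}$, the policy is \emph{obedient} if
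\[
 \E\bigl[f^{(k)}_r\bigl(C_r(f)-C_q(f)-\epsilon\bigr)\bigr]\le0\qquad\text{for all }r\ne q.
\]
A best response minimizes $\E[(f^{(k)})^\top C(f)]$ over obedient policies. An FOE is a profile of mutual best responses.

An \emph{instance} is a game with one mediator, of demand $s$. We write
\[
 O_{rq}(f)=f_r\bigl(C_r(f)-C_q(f)-\epsilon\bigr),
\]
and let $\OPT$ be the least expected social cost of an obedient policy. The minimum exists because Wardrop flows are obedient and the obedient policies form a compact set. It is enough to construct instances, by the following lemma.

\begin{lemma}[From one mediator to many]\label{lem:foe}
Let $\tau$ be optimal in an instance where every route has an edge of its own, and let $K\ge1$. After a change of edge intercepts, $(\tau,\dots,\tau)$ is an FOE for $K$ mediators of demand $s$ each. At this FOE, each mediator's best-response problem is the original instance, with a constant added to the objective.
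\end{lemma}

\subsection{Prescribing Cost Differences}

We use route $0$ as a reference and describe $f\in\mathcal F(s)$ by $x=(f_1,\dots,f_{R-1})$. Let $W$ be the social cost when everyone takes route $0$, and put
\[
 D_r=C_r-C_0,\qquad J=SC-W.
\]
Thus $D_0=0$ and $O_{rq}=f_r(D_r-D_q-\epsilon)$.

\begin{lemma}[Network construction]\label{lem:network}
Let $P$ be a symmetric, entrywise nonnegative matrix of order $R-1$, with margins $\theta_r=P_{rr}-\sum_{q\ne r}P_{rq}$. Let $p,\mu\in\mathbb R^{R-1}$ satisfy $0\le\mu_r\le s\theta_r$ for all $r$. There is an affine network with $R$ routes such that, on $\mathcal F(s)$,
\begin{equation}\label{eq:reduced}
 D_r=(Px)_r+p_r\quad(r\ge1),\qquad J=x^\top Px+(p-\mu)^\top x.
\end{equation}
The graph and the routes depend only on $R$, and every route has an edge of its own.
\end{lemma}

The term $\mu_r$ is the benefit to other users when a driver moves from route $0$ to route $r$. The mediator counts this benefit and the driver does not. We verify optimality through Lagrange multipliers.

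\begin{lemma}[Optimality certificate]\label{lem:certificate}
Let $\Lambda=J+\sum_{r\ne q}\lambda_{rq}O_{rq}$ with $\lambda_{rq}\ge0$, and let $\Lambda^\star$ be its minimum on $\mathcal F(s)$. Suppose an obedient policy is supported on minimizers of $\Lambda$ and has $\E[O_{rq}]=0$ whenever $\lambda_{rq}>0$. Then this policy is optimal, $\OPT=W+\Lambda^\star$, and every optimal policy is supported on minimizers of $\Lambda$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:model}.

\section{Semidefinite Best Responses Beyond Four Routes}

We allow the description of the moment set to use any finite number of auxiliary variables and linear matrix inequalities.

\begin{definition}[Semidefinite relaxation]\label{def:relaxation}
A \emph{semidefinite relaxation for $R$ routes} is a set
\[
 \mathcal S=\{Z\in\mathbb S^R:\mathcal A(Z,\xi)\succeq0\text{ for some }\xi\},
\]
where $\xi$ is a finite-dimensional vector and $\mathcal A$ is an affine map into real symmetric matrices, such that
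\[
 \{gg^\top:g\in\mathcal F(1)\}\subseteq\mathcal S\subseteq\{Z:\one^\top Z\one=1\}.
\]
\end{definition}

The matrix $Z$ stands for the second moment $s^2Z$ and the mean $sZ\one$. On $\mathcal F(s)$, a polynomial $\varphi$ of degree at most two equals a unique quadratic form $f^\top Bf$. Write $\PE_Z[\varphi]=s^2\langle B,Z\rangle$. The relaxed best-response value is
\begin{equation}\label{eq:sdp}
 \SDP_{\mathcal S}=\inf\bigl\{\PE_Z[SC]:Z\in\mathcal S,\ \PE_Z[O_{rq}]\le0\text{ for all }r\ne q\bigr\}.
\end{equation}
Always $\SDP_{\mathcal S}\le\OPT$. The program of \citet{wang2026} uses
\[
 \mathrm{DNN}=\{Z:Z\succeq0,\ Z_{rq}\ge0\text{ for all }r,q,\ \one^\top Z\one=1\}
\]
and attains equality for $R\le4$. Each fixed level of a moment hierarchy for the simplex is another example.

\begin{theorem}[No exact relaxation for five or more routes]\label{thm:five}
For every $R\ge5$ and every semidefinite relaxation $\mathcal S$ for $R$ routes, there is an affine instance with $R$ routes such that
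\[
 \SDP_{\mathcal S}<\OPT.
\]
The graph and the routes depend only on $R$. The latencies, demand and tolerance may depend on $\mathcal S$.
\end{theorem}

By Lemma~\ref{lem:foe}, for every $K$ there is a game with an FOE at which the relaxation reports a strictly profitable deviation for every mediator. An exact equilibrium test based on \eqref{eq:sdp} would reject this equilibrium.

The argument proceeds in three stages. We build a four-parameter family of five-route instances whose optimality certificates are rescaled copies of Horn's form
\begin{equation}\label{eq:horn}
 h(z)=(z_0+\dots+z_4)^2-4(z_0z_1+z_1z_2+z_2z_3+z_3z_4+z_4z_0).
\end{equation}
We then show that a relaxation with the correct value must certify the nonnegativity of that particular form. Finally, we let the parameters grow at separate rates and show that no relaxation certifies all the resulting forms. Appendix~\ref{app:five} contains the proof.

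\section{Support Size of Best Responses}

\begin{theorem}[Quadratically many flows are necessary]\label{thm:support}
Let $R\ge200$ and $n=R-4-3\lceil12\ln R\rceil$. There is an affine instance with $R$ routes in which the support of every optimal policy contains at least
\[
 \binom n2=\frac{R^2}{2}-O(R\log R)
\]
flows. This remains true after any sufficiently small change in the latency coefficients and the tolerance.
\end{theorem}

Together with the upper bound $R(R+1)/2$, this determines the worst-case support size up to a factor $1+o(1)$. By Lemma~\ref{lem:foe}, for every $K$ there is a game with an FOE at which all best responses of all mediators need $\binom n2$ flows.

The instance has $n$ main routes, each of which is fast when empty. Another $O(\log R)$ routes make it optimal to use at most two main routes at a time. A driver sent to main route $r$ would switch to main route $q$ if $q$ were certain to be empty. The policy must therefore use every pair of main routes together with positive probability, and each pair needs its own flow. Appendix~\ref{app:support} contains the proof.

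\section{Illustration on a Six-Route Network}

A simpler version of the last construction encodes an arbitrary graph. Let $\alpha(\Gamma)$ be the largest size of a stable set in $\Gamma$.

\begin{proposition}[Savings and stable sets]\label{prop:stable}
From a graph $\Gamma$ on $R-1$ vertices, one can construct in polynomial time an affine instance with $R$ routes and rational data in which $W$ is the Wardrop cost and
\[
 W-\OPT=\alpha(\Gamma).
\]
If $\Gamma$ is the five-cycle, then $W-\OPT=2$ and $W-\SDP_{\mathrm{DNN}}\ge\sqrt5$.
\end{proposition}

The instance is obtained from Lemma~\ref{lem:network} with
\begin{equation}\label{eq:example}
\begin{gathered}
 s=10^R,\qquad\epsilon=1,\qquad p_r=1-10^{-r},\qquad\mu_r=1+10^r,\\
 P_{rr}=1,\qquad P_{rq}=\frac{3}{10^{r-q}+10^{q-r}}\quad\text{for edges $rq$ of }\Gamma,
\end{gathered}
\end{equation}
and all other entries of $P$ zero. Appendix~\ref{app:example} verifies it.

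For each fixed $\gamma\in(0,1)$, approximating the stability number of an $n$-vertex graph within a factor $n^{1-\gamma}$ is NP-hard \citep{zuckerman2007}. Hence it is NP-hard to approximate a mediator's optimal saving over the Wardrop cost within a factor $R^{1-\gamma}$.

\section{Discussion}

Theorem~\ref{thm:five} concerns exact values and relaxations fixed before the instance is known. It does not prevent a hierarchy from converging, or from being exact at a level that depends on the instance. Our parameters span many orders of magnitude, and we do not claim that the gaps are a substantial fraction of total travel cost. The factors in the illustration refer to savings.

The constructions also use the freedom to prescribe the route set. We leave open whether either obstruction occurs on parallel links, or when every path is a route. The second-order term in the worst-case support size is open as well: it lies between $-O(R\log R)$ and $R/2$.

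\section{Conclusion}

For affine latencies and prescribed route sets, four is the largest number of routes for which one semidefinite relaxation of the moment set gives all best-response values. Best responses can require $(1/2-o(1))R^2$ flows, matching the known upper bound to first order. Both limits are already reached with a single mediator, and both occur in equilibrium with any number of mediators.

\appendix

\section{Proofs from the Model}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:foe}]
Let $m$ be the mean of $\tau$. Using the private edges, replace $d$ by $d-(K-1)Hm+c\one$, with $c$ so large that no intercept decreases. If all rivals use $\tau$, the expected route costs conditional on a mediator's own flow $g$ are $Hg+d+c\one$, by independence. Its obedience constraints are therefore the original ones, and its objective has increased by $cs$. In particular, $\tau$ is a best response.
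\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Form a chain of stages, each consisting of one edge in parallel with a zero-latency bypass. A route is specified by the edges it does not bypass. Use the following edges.
\begin{itemize}
\item For $1\le r<q$, an edge with slope $P_{rq}$ and intercept zero is used by routes $r$ and $q$ only.
\item For $r\ge1$, an edge with slope $\mu_r/s$ and intercept zero is used by every route except $r$.
\item Every route $r$ has a private edge with intercept $b_r$. Its slope is $\theta_r-\mu_r/s$ for $r\ge1$, and zero for $r=0$.
\end{itemize}
Then $C_0=b_0+\sum_{r\ge1}\mu_r(1-x_r/s)$ and $C_r-C_0=(Px)_r+b_r-b_0-\mu_r$. Set $b_r=b_0+\mu_r+p_r$, with $b_0$ large enough that all intercepts are nonnegative. The formula for $J$ follows from $SC=sC_0+\sum_{r\ge1}x_rD_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Every obedient policy satisfies $\E[J]\ge\E[\Lambda]\ge\Lambda^\star$. The given policy attains equality throughout. Every optimal policy must then do so too, which forces $\Lambda=\Lambda^\star$ almost surely.
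\end{proof}

\section{Proof of the Five-Route Theorem}\label{app:five}

Write $h(z)=\sum_{i,j}h_{ij}z_iz_j$, with indices modulo five. Here $h_{ij}=-1$ if $j=i\pm1$, and $h_{ij}=1$ otherwise. The form is nonnegative on $\mathbb R^5_+$: after a cyclic shift we may assume $z_3\ge z_4$, and
\[
 h(z)=(z_0-z_1+z_2-z_3+z_4)^2+4z_1z_4+4z_0(z_3-z_4).
\]
On vectors supported on $\{i-1,i,i+1\}$, it equals $(z_{i-1}-z_i+z_{i+1})^2$. In particular, it vanishes at the ten vectors
\begin{equation}\label{eq:ten}
 e_i+e_{i+1},\qquad e_{i-1}+2e_i+e_{i+1}\qquad(i=0,\dots,4).
\end{equation}

Our instances depend on $u=(t_3,t_2,t_4,s)\in\mathbb R^4_{>0}$. A statement holds \emph{eventually} if it holds for all sufficiently large $t_3$, then all sufficiently large $t_2$, then $t_4$, then $s$, where each threshold may depend on the earlier variables. Finitely many statements that hold eventually also hold eventually together. We write $\varphi\to c$ if $\varphi(u)$ eventually lies in each given neighborhood of $c$. Such a limit can be computed by sending $s,t_4,t_2,t_3$ to infinity in that order. Put $t_1=1$ and
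\[
 F_u(f)=h(f_0/s,\ f_1,\ t_2f_2,\ t_3f_3,\ t_4f_4).
\]

\subsection{Instances That Require a Rescaled Horn Form}

\begin{lemma}\label{lem:instances}
Eventually in $u$, Lemma~\ref{lem:network} provides a five-route instance of demand $s$ with the following property. If a semidefinite relaxation $\mathcal S$ has $\SDP_{\mathcal S}=\OPT$, then $\PE_Z[F_u]\ge0$ for all $Z\in\mathcal S$.
\end{lemma}

\begin{proof}
All assertions in this proof are meant eventually.

\emph{Slopes.} Substituting $f_0=s-\one^\top x$ gives $F_u=1+\ell^\top x+x^\top Mx$ with $M$ symmetric. For fixed $t_2,t_3,t_4$,
\[
 M_{rq}=h_{rq}t_rt_q+O(1/s),\qquad\ell_r=2h_{0r}t_r-2/s.
\]
Set $w_r=t_r^2$ and $(\beta_1,\beta_2,\beta_3,\beta_4)=(0,w_2/4,0,w_4/4)$. Define a symmetric matrix $P$ by
\begin{equation}\label{eq:P}
 (w_r+w_q)P_{rq}=2M_{rq}+\beta_rP_{1q}+\beta_qP_{1r},\qquad1\le r,q\le4.
\end{equation}
These equations determine first $P_{11}$, then the entries $P_{1r}$, and then the rest. They give
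\begin{gather*}
 P_{11},P_{33}\to1,\qquad P_{22},P_{44}\to\tfrac{17}{16},\qquad P_{12},P_{14}\to\tfrac14,\qquad P_{24}\to\tfrac1{16},\\
 t_3P_{13}\to2,\qquad t_3P_{23},\ t_3P_{34}\to\tfrac12.
\end{gather*}
Thus all entries of $P$ are positive and all margins exceed $1/3$. Set $p_1=-3/2$, so that $D_1=(Px)_1-3/2$.

\emph{A policy on the zeros of $F_u$.} For a nonzero $\zeta\in\mathbb R^5_+$, let $f(\zeta)$ be the multiple of $(s\zeta_0,\zeta_1,\zeta_2/t_2,\zeta_3/t_3,\zeta_4/t_4)$ that lies in $\mathcal F(s)$. If $h(\zeta)=0$, then $F_u(f(\zeta))=0$. Consider the following four zeros. For each of them, $x_r$ tends to $\zeta_r/t_r$ as $s$ grows with the other parameters fixed.
\begin{center}
\begin{tabular}{cccc}
\toprule
Flow & $\zeta$ & Routes used & Limit of $D_1$\\
\midrule
$f^1$ & $(1,\,5/4,\,1/4,\,0,\,0)$ & $0,1,2$ & $-1/4$\\
$f^2$ & $(1,\,2,\,1,\,0,\,0)$ & $0,1,2$ & $1/2$\\
$f^3$ & $(1,\,0,\,0,\,0,\,1)$ & $0,4$ & $-3/2$\\
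$f^4$ & $(1,\,0,\,0,\,t_3^2,\,t_3^2+1)$ & $0,3,4$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
By the signs in the last column, we can give these flows positive probabilities such that
\begin{equation}\label{eq:balance}
 \E[x_2D_1]=\E[x_4D_1]=0.
\end{equation}
At all four flows, every coordinate of $Px$ is less than $2t_3$. With the table, this gives
\begin{equation}\label{eq:strict}
\begin{gathered}
 \E[x_3D_1]>0,\qquad\E[x_1D_1]<\E[x_1],\\
 \kappa_r:=\frac{\E[x_r(Px)_r]}{\E[x_r]}<2t_3\qquad(r=2,3,4).
\end{gathered}
\end{equation}
Now add weight $\eta$ on each of the ten flows $f(\zeta)$ with $\zeta$ in \eqref{eq:ten}. Restore the two equations in \eqref{eq:balance} by changing the weights of $f^1$ and $f^3$, respectively, and normalize. Each of these two flows enters only its own equation. For small $\eta>0$, depending on $u$, all weights remain positive and \eqref{eq:strict} still holds. Call the resulting policy $\tau$. Expectations and the numbers $\kappa_r\ge0$ refer to $\tau$ from now on.

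\emph{The remaining data.} Set $\epsilon=\sqrt s$ and $\mu_1=p_1-\ell_1$. For $r=2,3,4$, set
\[
 p_r=\epsilon-\kappa_r,\qquad\mu_r=\epsilon-w_r\kappa_r-\beta_rp_1-\ell_r.
\]
Then $\mu_1\to1/2$, while $p_r/\sqrt s\to1$ and $\mu_r/\sqrt s\to1$ for $r\ge2$. Hence $0\le\mu_r\le s/3$ for all $r$, and Lemma~\ref{lem:network} applies. On $\mathcal F(s)$ we have $D_1\ge-3/2$ and $D_2,D_3,D_4>0$.

\emph{Obedience.} Let $r\in\{2,3,4\}$. The definition of $\kappa_r$ gives $\E[O_{r0}]=0$, and hence $\E[O_{rq}]=-\E[x_rD_q]$. For $q=1$, this is zero when $r=2,4$ and negative when $r=3$. For $q\ge2$ with $q\ne r$, it is negative. The other constraints are strict, since
\[
 \E[O_{0q}]\le(\tfrac32-\epsilon)\E[f_0]<0,\qquad
 \E[O_{1q}]\le(\tfrac52-\epsilon)\E[x_1]<0.
\]

\emph{Optimality.} The multipliers in
\[
 \Lambda=J+\sum_{r=2}^4\bigl[(w_r-1-\beta_r)O_{r0}+\beta_rO_{r1}\bigr]
\]
are nonnegative, and they are positive only on constraints that are tight under $\tau$. The quadratic part of $\Lambda$ is $\sum_rx_r\bigl(w_r(Px)_r-\beta_r(Px)_1\bigr)$, which equals $x^\top Mx$ by \eqref{eq:P}. The coefficient of $x_r$ is
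\[
 p_r-\mu_r+(w_r-1)(p_r-\epsilon)-\beta_rp_1=\ell_r.
\]
Thus $\Lambda=F_u-1$. By Lemma~\ref{lem:certificate}, $\tau$ is optimal and $\OPT=W-1$.

\emph{Exact relaxations.} Suppose $\SDP_{\mathcal S}=\OPT$. Then the convex set
\[
 \bigl\{\bigl(\PE_Z[J+1],\ (\PE_Z[O_{rq}])_{r\ne q}\bigr):Z\in\mathcal S\bigr\}
\]
does not meet the open negative orthant. Separation gives numbers $\nu,\nu_{rq}\ge0$, not all zero, such that
\[
 G=\nu(J+1)+\sum_{r\ne q}\nu_{rq}O_{rq}
\]
satisfies $\PE_Z[G]\ge0$ on $\mathcal S$. In particular, $G\ge0$ on $\mathcal F(s)$. Since $\E[G]\le0$, the polynomial $G$ vanishes on the support of $\tau$, and $\nu_{rq}=0$ for every constraint that is strict under $\tau$. So $\nu_{rq}$ can be positive only if $r\ge2$ and $q\le1$. For $r\ge2$, the coefficient of $x_r^2$ in $G$ is then
\[
 (\nu+\nu_{r0})P_{rr}+\nu_{r1}(P_{rr}-P_{1r}).
\]
At least one of these coefficients is positive, so $G\ne0$.

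Write $G=z^\top Bz$ on $\mathcal F(s)$, where $z=(f_0/s,f_1,t_2f_2,t_3f_3,t_4f_4)$ and $B$ is symmetric. This form is nonnegative on $\mathbb R_+^5$ and vanishes at the vectors \eqref{eq:ten}. At $e_i+e_{i+1}$, its derivatives in coordinates $i$ and $i+1$ must vanish. Hence $B_{ii}=-B_{i,i+1}=B_{i+1,i+1}$, and this number $c$ is the same for all $i$. Vanishing at $e_{i-1}+2e_i+e_{i+1}$ gives $B_{i-1,i+1}=c$. Therefore $G=cF_u$. Since $G$ is nonnegative and nonzero, $c>0$, and the lemma follows.
\end{proof}

\subsection{No Relaxation Certifies All the Forms}

We use the following known fact \citep[Example~3.4]{bodirsky2022}; see also \citet{powers2021}.
\begin{quote}
On $\mathbb R^5_{>0}$, Horn's form is not a sum of squares of finite real linear combinations of monomials $z^\gamma$ with $\gamma\in\mathbb Q^5$.
\end{quote}

\begin{lemma}\label{lem:nolift}
There is no semidefinite relaxation $\mathcal S$ for five routes such that, eventually in $u$, $\PE_Z[F_u]\ge0$ for all $Z\in\mathcal S$.
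\end{lemma}

\begin{proof}
Suppose that $\mathcal S$ is such a relaxation. For $y=(y_3,y_2,y_4,y_0)\in\mathbb R^4_{>0}$, define
\[
 g(y)=(y_0,\ 1,\ 1/y_2,\ 1/y_3,\ 1/y_4).
\]
With $uy$ denoting the coordinatewise product,
\begin{equation}\label{eq:scaling}
 F_u(g(uy))=h(g(y)).
\end{equation}

\emph{Squares from one finite-dimensional space.} Let $\widehat{\mathcal S}=\{(Z,\xi):\mathcal A(Z,\xi)\succeq0\}$. The kernel of $\mathcal A$ at a relative interior point of $\widehat{\mathcal S}$ is contained in its kernel throughout the affine hull of $\widehat{\mathcal S}$. Restricting to this hull and removing that kernel, we may assume that $\mathcal A$ is positive definite somewhere. By semidefinite duality, a linear function of $Z$ that is nonnegative on $\mathcal S$ then equals $\langle B,\mathcal A(Z,\xi)\rangle+c$ on $\widehat{\mathcal S}$, for some $B\succeq0$ and $c\ge0$.

Put $Z(y)=g(y)g(y)^\top/(\one^\top g(y))^2$. By semialgebraic choice, there is a semialgebraic function $\xi(y)$ with $(Z(y),\xi(y))\in\widehat{\mathcal S}$. Write $A(y)=\mathcal A(Z(y),\xi(y))$. Let $V$ be the span of $\one^\top g(y)$ and the entries of $(\one^\top g(y))A(y)^{1/2}$. This is a finite-dimensional space of semialgebraic functions, independent of $u$. Since $\langle B,A\rangle=\|B^{1/2}A^{1/2}\|_F^2$, the function $F_u\circ g$ is, eventually in $u$, a sum of squares of elements of $V$.

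\emph{Leading monomials.} Order monomials in $u$ lexicographically by the exponents of $s,t_4,t_2,t_3$. The ratio of a smaller monomial to a larger one tends to zero, so every polynomial eventually has constant sign. Hence every semialgebraic condition on $u$ eventually holds or eventually fails. Applying this to level sets shows that every semialgebraic function has a limit in $[-\infty,\infty]$.

Let $\varphi$ be semialgebraic and not eventually zero. It is then eventually nonzero, and it satisfies an identity $\sum_j\pi_j(u)\varphi(u)^j=0$ with polynomials $\pi_j$ not all zero. Two of the terms with $\pi_j\ne0$ must have a ratio with a finite nonzero limit. Otherwise one term would dominate all the others, and the sum could not vanish. It follows that $\varphi(u)/u^\gamma$ has a finite nonzero limit for some $\gamma\in\mathbb Q^4$. This $\gamma$ is unique, and we call it the exponent of $\varphi$.

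Functions with distinct exponents are linearly independent, so only finitely many exponents $\gamma_1,\dots,\gamma_m$ occur in $V$. Choose $\varphi_j\in V$ with $\varphi_j(u)/u^{\gamma_j}\to1$. Subtracting a suitable multiple of $\varphi_j$ from a function with exponent $\gamma_j$ either lowers its exponent or makes it eventually zero. Thus
\[
 V=V_0\oplus\operatorname{span}(\varphi_1,\dots,\varphi_m),
\]
where $V_0$ is the subspace of functions that are eventually zero.

\emph{Passing to the limit.} For fixed $y$, the map $u\mapsto uy$ preserves the meaning of ``eventually.'' Therefore
\[
 \psi_u(y):=\bigl(\varphi_j(uy)/u^{\gamma_j}\bigr)_{j\le m}\ \longrightarrow\ \psi(y):=(y^{\gamma_j})_{j\le m}.
\]
Moreover, since $V_0$ has a finite basis, eventually all of $V_0$ vanishes at $uy$. Discard the $V_0$ components in a sum-of-squares representation of $F_u\circ g$. By \eqref{eq:scaling}, we obtain matrices $B_u\succeq0$, independent of $y$, such that for each fixed $y$, eventually
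\begin{equation}\label{eq:gram}
 h(g(y))=\psi_u(y)^\top B_u\psi_u(y).
\end{equation}
Choose $m$ points $y$ at which the vectors $\psi(y)$ are linearly independent. The sum of $\psi_u(y)\psi_u(y)^\top$ over these points tends to a positive definite matrix. Summing \eqref{eq:gram} over them shows that $\operatorname{tr}B_u$ is eventually bounded by a constant. By compactness and the finite intersection property, some $B_\infty\succeq0$ lies in the closure of $\{B_u:u\in E\}$ for every set $E$ that eventually contains $u$. Equation~\eqref{eq:gram} now gives
\[
 h(g(y))=\psi(y)^\top B_\infty\psi(y)\qquad\text{for every }y.
\]
The map $g$ parametrizes the positive vectors with $z_1=1$ by monomials, and $h(z)=z_1^2h(z/z_1)$. Hence $h$ is a sum of squares of linear combinations of monomials with rational exponents. This contradicts the fact quoted above.
\end{proof}

\subsection{Completing the Proof}

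\begin{proof}[Proof of Theorem~\ref{thm:five}]
For $R=5$, a relaxation that was exact on all the instances of Lemma~\ref{lem:instances} would contradict Lemma~\ref{lem:nolift}.

For $R>5$, apply the five-route case to the relaxation
\[
 \mathcal S'=\{Z\in\mathbb S^5:Z\oplus0\in\mathcal S,\ Z_{rq}\ge0\text{ for all }r,q\}.
\]
Add $R-5$ copies of route $0$, each with its own copy of that route's constant-latency private edge. The copies always cost the same as route $0$. Merging them into route $0$ preserves cost and obedience, and so does extending a policy by zeros. Hence $\OPT$ is unchanged. If $Z$ is feasible in \eqref{eq:sdp} for $\mathcal S'$, then $Z\oplus0$ is feasible for $\mathcal S$ with the same value. The gap therefore persists.
\end{proof}

\section{Proof of the Support Theorem}\label{app:support}

\subsection{Encoding Weighted Stable Sets}

For $1\le r,q\le R-1$, choose weights $\omega_r\ge1$, scales $0<\sigma_r\le1$ and penalties $N_{rq}=N_{qr}\ge0$ for $r\ne q$. Given $\epsilon>0$, put $w_r=\omega_r/\sigma_r^2\ge1$ and
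\begin{equation}\label{eq:graphdata}
\begin{gathered}
 p_r=\epsilon-\sigma_r,\qquad\mu_r=\epsilon+\omega_r/\sigma_r,\qquad P_{rr}=1,\\
 P_{rq}=\frac{N_{rq}}{(w_r+w_q)\sigma_r\sigma_q}\le N_{rq}\min\Bigl\{\frac{\sigma_r}{\sigma_q},\frac{\sigma_q}{\sigma_r}\Bigr\}\qquad(r\ne q).
\end{gathered}
\end{equation}
If the margins of $P$ are positive, Lemma~\ref{lem:network} applies for all large $s$. We also take $s\ge R$. Since $O_{r0}=x_r((Px)_r-\sigma_r)$, substituting $x_r=\sigma_rz_r$ gives
\begin{equation}\label{eq:phi}
 J+\sum_{r\ge1}(w_r-1)O_{r0}=\Phi(z):=\sum_r\omega_r(z_r^2-2z_r)+\sum_{r<q}N_{rq}z_rz_q.
\end{equation}
For a set $I\subseteq\{1,\dots,R-1\}$, let $f^I\in\mathcal F(s)$ be the flow for which $z$ is the indicator vector of $I$. If $N$ vanishes on pairs in $I$, then
\begin{equation}\label{eq:tight}
 D_r(f^I)=\epsilon\quad(r\in I),\qquad O_{r0}(f^I)=0\quad(r\ge1).
\end{equation}

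The next lemma is a weighted form of the Motzkin--Straus argument.

\begin{lemma}\label{lem:stable}
Let $\Gamma$ be a graph. Suppose $N_{rq}>\omega_r+\omega_q$ on its edges and $N_{rq}=0$ on its nonedges. Then the minimizers of $\Phi$ on the nonnegative orthant are exactly the indicator vectors of the stable sets of maximum weight. The minimum is the negative of that weight.
\end{lemma}

\begin{proof}
The function is coercive on the orthant, so a minimum exists. For an edge $rq$, it is strictly concave in direction $e_r-e_q$. A minimizer therefore cannot have both $z_r>0$ and $z_q>0$. On vectors with stable support $I$, we have $\Phi(z)=\sum_{r\in I}\omega_r((z_r-1)^2-1)$, which gives the claim.
\end{proof}

\subsection{Forcing Every Pair}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Put $L=\lceil12\ln R\rceil$, so that $R-1=n+3+3L$. Since $R\ge200$, we have $n\ge3$. Take disjoint sets $U_1$ and $U_2$ of sizes $n$ and $3$. We call them the two \emph{sides}, and call their elements \emph{links}.

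\emph{Colorings.} There are maps $\chi_1,\dots,\chi_L:U_1\cup U_2\to\{1,2,3\}$ such that
\begin{enumerate}
\item[(i)] any three links receive distinct colors under some $\chi_i$;
\item[(ii)] every $\chi_i$ takes all three values on each side.
\end{enumerate}
To see this, choose the maps independently. For each, color $U_2$ and a fixed triple in $U_1$ by independent uniform bijections, and color the other links independently and uniformly. This ensures (ii). Three given links receive distinct colors with probability at least $2/9$. So (i) fails with probability less than $R^3(7/9)^L\le R^3e^{-L/4}\le1$.

\emph{The graph.} The vertices of $\Gamma$ are the links and $3L$ \emph{guards} $(i,c)$, with $i\le L$ and $c\in\{1,2,3\}$. We identify them with routes $1,\dots,R-1$. For each $i$, the three guards $(i,c)$ form a triangle. Guard $(i,c)$ is also adjacent to every link of color $c$ under $\chi_i$. Links have weight $1$ and guards have weight $R$.

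By (i), a stable set that meets all $L$ guard triangles contains at most two links. Any two links extend to such a set, because they miss a color under each $\chi_i$. A stable set that misses a guard triangle has weight at most $(L-1)R+n+3<LR+2$. The stable sets of maximum weight are therefore those consisting of two links and one guard from each triangle.

Call such a set \emph{admissible} if its two links lie on the same side. Every pair of links on one side belongs to an admissible set. By (ii), every guard belongs to an admissible set with links in $U_1$, and to one with links in $U_2$.

\emph{The instance.} Let $T$ be the number of admissible sets, and put
\[
 \delta=\frac1{2RT},\qquad\epsilon=1-\delta,\qquad\rho=\frac{\delta}{6R^2}.
\]
Give each link scale $1$, and give the guards the scales $\rho,\rho^2,\dots,\rho^{3L}$. Set $N_{rq}=3R$ on edges of $\Gamma$, set $N_{rq}=1/R$ for links on opposite sides, and set $N_{rq}=0$ otherwise.

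In \eqref{eq:graphdata}, links on opposite sides have $P_{rq}=1/(2R)$. The entries belonging to edges of $\Gamma$ sum to at most $3R^2\rho=\delta/2$ in each row. All margins are thus positive, and we obtain an instance.

Without the penalties between the sides, Lemma~\ref{lem:stable} identifies the minimizers of $\Phi$. Those penalties are nonnegative, and among the stable sets of maximum weight they vanish exactly on the admissible ones. Hence the minimizers of \eqref{eq:phi} on $\mathcal F(s)$ are exactly the flows $f^I$ with $I$ admissible.

\emph{Obedience on admissible sets.} Say that an admissible set $I$ \emph{loads} a link $q$ if $q\in I$, or if the links of $I$ lie on the side opposite to $q$. Since $p_q=-\delta$,
\begin{equation}\label{eq:loads}
\begin{aligned}
 D_q(f^I)&\ge1/R-\delta&&\text{if $I$ loads $q$},\\
 -\delta\le D_q(f^I)&\le-\delta/2&&\text{otherwise}.
\end{aligned}
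\end{equation}
For a guard $q$, we always have $D_q\ge p_q>0$. By \eqref{eq:tight}, any policy on admissible sets satisfies
\begin{equation}\label{eq:admissible}
 \E[O_{rq}]=-\sigma_r\,\E[\one_{\{r\in I\}}D_q]\qquad(r\ge1,\ q\ne r).
\end{equation}

Consider the uniform policy on admissible sets. Expression \eqref{eq:admissible} is zero for $q=0$ and negative when $q$ is a guard. Suppose $q$ is a link. Then some admissible set contains $r$ and loads $q$. If $r$ is a link on the side of $q$, take a set containing both. Otherwise take a set containing $r$ whose links lie on the side opposite to $q$. By \eqref{eq:loads},
\[
 \E[\one_{\{r\in I\}}D_q]\ge\frac1{RT}-\delta>0.
\]
Finally, $\E[O_{0q}]\le(\delta-\epsilon)\E[f_0]<0$. The uniform policy is therefore obedient, with equality exactly in the constraints $O_{r0}$. By Lemma~\ref{lem:certificate}, it is optimal and every optimal policy is supported on admissible sets.

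\emph{Counting flows.} Fix any optimal policy. Let $r\ge1$ be a route that it uses with positive probability, and let $q\ne r$ be a link. By \eqref{eq:loads} and \eqref{eq:admissible}, obedience implies that
\begin{equation}\label{eq:cover}
 \text{some set in the support contains $r$ and loads $q$.}
\end{equation}
Apply this first to a used guard $r=(i,c)$ and the link $q\in U_2$ with $\chi_i(q)=c$. A stable set containing $r$ cannot contain $q$, so the set in \eqref{eq:cover} has its links in $U_1$. Thus some link of $U_1$ is used.

Now apply \eqref{eq:cover} to a used link $r\in U_1$ and any other $q\in U_1$. An admissible set containing $r$ loads $q$ only if it contains $q$. Hence every link of $U_1$ is used, and every pair in $U_1$ lies in a set of the support. Each admissible set contains only two links, so the support has at least $\binom n2$ flows.

\emph{Perturbations.} In the uniform policy, multiply $x$ by $1-\eta$ and move the remaining mass to route $0$. For small $\eta>0$, the constraints $O_{r0}$ become strict and the others stay strict. This policy is obedient in all nearby instances, and its cost tends to $\OPT$ as $\eta\to0$. Along any sequence of instances converging to ours, the optimal values therefore have upper limit at most $\OPT$.

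Suppose each instance in such a sequence had an optimal policy with fewer than $\binom n2$ flows. Along a subsequence, the flows and their probabilities would converge. The limit would be an obedient policy for our instance, with cost at most $\OPT$ and fewer than $\binom n2$ flows. This contradicts the count above.
\end{proof}

\section{Details of the Illustration}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The data \eqref{eq:example} are those of \eqref{eq:graphdata} with $\omega_r=1$, $\sigma_r=10^{-r}$, and $N_{rq}=3$ on edges and zero elsewhere. They have polynomial encoding length. Each off-diagonal row sum of $P$ is at most $6\sum_{j\ge1}10^{-j}=2/3$, and $\mu_r\le s/3$. So Lemma~\ref{lem:network} applies.

All $D_q$ are nonnegative, so sending everyone along route $0$ is a Wardrop equilibrium. For a stable set $I$, the flow $f^I$ is obedient by \eqref{eq:tight}. Lemmas~\ref{lem:certificate} and~\ref{lem:stable} give $\OPT=W-\alpha(\Gamma)$.

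For the five-cycle, define a linear functional on polynomials of degree at most two in $z$ by $\PE[1]=1$, $\PE[z_r]=\PE[z_r^2]=1/\sqrt5$, and
\[
 \PE[z_rz_q]=
 \begin{cases}
  0,&r,q\text{ adjacent},\\
  (\sqrt5-1)/(2\sqrt5),&r,q\text{ distinct and nonadjacent}.
 \end{cases}
\]
Its covariance matrix is circulant, with eigenvalues $0$ and
\[
 \frac{1+(\sqrt5-1)\cos(4\pi j/5)}{\sqrt5}\ge0,\qquad j=1,\dots,4.
\]
With $f_r=\sigma_rz_r$ and $f_0=s-\sum_r\sigma_rz_r$, the matrix $Z=\PE[ff^\top]/s^2$ is therefore positive semidefinite. Its entries sum to one and are nonnegative, since $s=10^6$. Thus $Z\in\mathrm{DNN}$ and $\PE_Z=\PE$.

For $r\ge1$, we have $\PE[O_{r0}]=0$. Every $D_q$ has nonnegative coefficients, so $\PE[O_{rq}]=-\PE[x_rD_q]\le0$ and $\PE[O_{0q}]=-\PE[f_0(D_q+1)]\le0$. Hence $Z$ is feasible in \eqref{eq:sdp}. By \eqref{eq:phi}, its value is $W+\PE[\Phi]=W-\sqrt5$.
\end{proof}

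\end{document}
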